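# The Alternating Direction Method for Indefinite Quadratic Second-Order Cone Programming with Bounded Constraints: Convergence without Multipliers for Almost Every Cost and Large Fixed Penalties

Claude

*Autonomous unpublished manuscript*

The modified alternating direction method of Mu and Zhang is known to converge when the objective is convex and a KKT point exists. Here the same iteration is analyzed with neither hypothesis. The objective may be indefinite, and the constraints may be degenerate or inconsistent; inconsistent constraints are understood through their least-squares correction. For almost every linear cost and all sufficiently large fixed penalties in a given ratio, the mean squared distance of the iterates from the stationary set tends to zero at a polynomial rate, from every starting point. The whole primal sequence converges to a stationary point if, in addition, each nonpolyhedral cone is strictly feasible or has its vertex excluded by the linear equations. This condition covers arbitrary ellipsoidal constraints, including cases in which no Lagrange multiplier exists.

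## 1. Introduction

The subject of this paper is the quadratic second-order cone program with bounded constraints

$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K,\quad x\in\Omega. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $\Omega=\{x: l\le x\le u\}$ is a nonempty bounded box, and $K=K^{n_1}\times\dots\times K^{n_N}$ with

$$K^{n_i}=\{x_i=(x_{i1},x_{i0})\in\mathbb R^{n_i-1}\times\mathbb R:\ \|x_{i1}\|\le x_{i0}\}. \tag{2}$$

The matrix $Q$ is only assumed to be symmetric. Such problems arise as subproblems in nonlinear second-order cone programming [1, 2]. In that setting an exact Hessian may be indefinite, and the linearized constraints may be degenerate or incompatible with the trust region.

Mu and Zhang [1], building on Sun and Zhang [3], proposed an alternating direction method that needs one projection onto $K$ and one onto $\Omega$ per iteration. Their Theorem 4 proves convergence when $Q$ is positive semidefinite and a KKT point exists. Under these two hypotheses, more general proximal terms are treated in [4], and linear rates under error bounds in [5]. A related primal-dual method converges linearly under strict complementarity [6]. For convex problems without multipliers or feasible points, see [7, 8].

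For nonconvex problems, the classical analyses [9, 10] require a smooth unconstrained block, which (1) lacks. Zhang and Luo [11] and Zhang, Pu, and Luo [12] avoid this requirement by adding a smoothing sequence and shortening the dual step. For curved constraints, [12] assumes Slater's condition and a constant rank condition.

The closest work is that of Lin, Yang, Chen, and Ma [13]. For alternating direction methods with a large fixed penalty, they prove that cluster points are KKT points under a subtransversality condition, and that the whole sequence converges under the Kurdyka–Łojasiewicz property. They also show that a Hölder version of their condition is insufficient. The convergence theorems of [9–13] produce KKT points, so they cannot apply to a problem that has none.

We remove both hypotheses of [1, Theorem 4] without changing the iteration. In their place, $c$ must lie outside a null set and the fixed penalties must be large enough. Under these two restrictions, Theorem 9 gives the following.

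* For every symmetric $Q$ and all constraints, consistent or not, the iterates approach the stationary set in the mean, at a polynomial rate.
* Under condition (V) of Section 2, the whole primal sequence converges. Condition (V) follows from Slater's condition, but it implies neither feasibility nor the existence of multipliers.

To our knowledge, this is the first such result for a nonconvex alternating direction method with fixed penalties and diverging multipliers. For convex problems with a KKT point, [1] needs neither restriction.

Several tools are borrowed. The Moreau envelope serves as a Lyapunov function, as in [11, 14]. Multipliers on the minimal face come from facial reduction [15], and the genericity argument follows the approach of [16]. The estimate for successive differences adapts [17]. The idea of bounding a last iterate by comparison with earlier iterates is used in [18].

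## 2. The Corrected Constraints and Their Multipliers

This section collects the geometric facts that we need. Norms are Euclidean, $\|x\|_H^2=x^THx$, and $P_S$ and $N_S$ denote the projection onto $S$ and the normal cone of $S$. The letter $M$ denotes a constant that may change from line to line.

Fix $\chi>0$, which will be the ratio of the two penalty parameters. The set $\{(Ax-b,x-y):x\in K,\ y\in\Omega\}$ is convex, and it is closed because $\Omega$ is compact. Let $(\bar b-b,\bar s)$ be its unique point that minimizes $\chi^{-1}\|\bar b-b\|^2+\|\bar s\|^2$. For $z=(x,y)$ put

$$Z=K\times(\Omega+\bar s),\qquad r(z)=(Ax-\bar b,\ x-y),\qquad F=\{x:(x,x)\in Z,\ Ax=\bar b\}, \tag{3}$$

and let $B$ be the linear part of $r$. The set $F$ is nonempty, compact, and convex. If (1) is feasible, then $\bar b=b$, $\bar s=0$, and $F$ is its feasible set. Otherwise $F$ is the set of points of least violation. In both cases, optimality of $(\bar b-b,\bar s)$ gives

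$$\big\langle(\chi^{-1}(\bar b-b),\bar s),\,r(z)\big\rangle\ge0\qquad(z\in Z). \tag{4}$$

The *stationary points* for the cost $c$ form the nonempty set

$$X(c)=\{\xi\in F:\ \langle Q\xi+c,x-\xi\rangle\ge0\ \text{ for all }x\in F\}. \tag{5}$$

It contains every local minimizer of $f$ on $F$, and it is the set of minimizers when $f$ is convex.

Fix $\hat x$ in the relative interior of $F$, and put $\hat z=(\hat x,\hat x)$. Any face $Z'$ of $Z$ that contains $\hat z$ contains $(\xi,\xi)$ for every $\xi\in F$. For such a face and $\xi\in F$, define the multiplier set

$$\Lambda_{Z'}(\xi,c)=\{v:\ \langle Q\xi+c,x-\xi\rangle+\langle v,r(z)\rangle\ge0\ \text{ for all }z=(x,y)\in Z'\}. \tag{6}$$

It can be nonempty only if $\xi\in X(c)$. For a feasible problem, $-(\lambda,\mu+c)\in\Lambda_Z(\xi,c)$ says exactly that $(\xi,\xi,\lambda,\mu)$ solves the KKT system [1, (11)].

Let $Z_0$ be the smallest face containing $\hat z$, and let $\mathcal R$ be the linear span of $r(Z_0)$.

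We call a block *curved* if $n_i\ge3$. Since $K^2$ is a rotated quadrant, $Z$ is an orthogonal product of curved cones and closed intervals, possibly unbounded. We call these its *factors*. Convergence of the whole sequence will be proved under the following vertex condition.

**Condition (V).** For each curved block $i$, either some $x\in F$ has $x_i\in\operatorname{int}K^{n_i}$, or the linear system $Ax=\bar b,\ x_i=0$ has no solution.

Ellipsoidal constraints in their usual form always satisfy the second alternative. Suppose that one row of $Ax=b$ reads $x_{i0}=\rho>0$, that $x_{i0}$ occurs in no other row, and that $u_{i0}>0$. Raising $x_{i0}$ slightly from zero then reduces the violation. Hence $x_{i0}>0$ on $F$, and the corresponding entry of $\bar b$ is positive.

**Lemma 1.** *There are $M>0$ and $\sigma\in(0,\frac12]$, depending only on the constraints and $\chi$, with the following properties.*

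(i) *If $\langle v,r(z)\rangle\ge-a$ for all $z\in Z_0$ with $\|z-\hat z\|\le1$, then $\|P_{\mathcal R}v\|\le Ma$. For $\xi\in X(c)$, the set $\Lambda_{Z_0}(\xi,c)$ has an element of norm at most $M\|Q\xi+c\|$.*

(ii) *If $z^1,\dots,z^T\in Z$ and $\|r(z^k)\|\le1$ for all $k$, then*

$$\frac1T\sum_{k=1}^T\operatorname{dist}(z^k,Z_0)\le M\Big\|\frac1T\sum_{k=1}^Tr(z^k)\Big\|^{2\sigma}. \tag{7}$$

(iii) *Assume (V), and let $i$ be a curved block with $\hat x_i$ on the boundary of $K^{n_i}$. Then $x_i=\hat x_i\ne0$ for all $x\in F$, and there is a vector $w_i$ such that*

$$x_i=\tau\hat x_i\quad\Longrightarrow\quad\tau=1+\langle w_i,r(x,y)\rangle. \tag{8}$$

*Proof.* (i) The point $\hat z$ is relatively interior to $Z_0$, and $r(\hat z)=0$. So $r$ maps each neighborhood of $\hat z$ in $Z_0$ onto a neighborhood of $0$ in $\mathcal R$, which gives the bound. For $\xi\in X(c)$, a multiplier on $Z_0$ exists by [19, Theorem 28.2], and its projection onto $\mathcal R$ is again a multiplier.

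(ii) Every face of $Z$ is exposed. Choose an affine function $\ell$ that is nonnegative on $Z$ and whose zero set in $Z$ is $Z_0$. On $Z$, the equation $r(z)=0$ implies $\ell(z)=0$. Apply the Łojasiewicz inequality [20, Corollary 2.6.7] on the compact convex set $\{z\in Z:\|r(z)\|\le1\}$. For some $a\in(0,1]$ it gives

$$\operatorname{dist}(z,Z_0)\le M\ell(z)^a,\qquad \ell(z)\le M\|r(z)\|^a.$$

Jensen's inequality yields (7) with $\sigma=a^2/2$.

(iii) For $x\in F$, the block $x_i$ lies in the smallest face of $K^{n_i}$ containing $\hat x_i$. So the second alternative in (V) holds. Hence there is $w$ with $w^T\bar b=1$ such that $A^Tw$ vanishes outside block $i$. Since $w^TA\hat x=1$, we have $\hat x_i\neq0$, and (8) holds with $w_i=(w,0)$. The smallest face is the ray through $\hat x_i$, so (8) gives $x_i=\hat x_i$ on $F$. □

A set-valued map $G$ is *metrically regular* at a point $(a_0,c_0)$ of its graph if $\operatorname{dist}(a,G^{-1}(c'))\le M\operatorname{dist}(c',G(a))$ for all $(a,c')$ near $(a_0,c_0)$.

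**Lemma 2** (see [21]). *Let $G:\mathbb R^d\rightrightarrows\mathbb R^n$ have a closed semialgebraic graph. For every $c_0$ outside a semialgebraic set of dimension less than $n$, the map $G$ is metrically regular at $(a_0,c_0)$ for all $a_0\in G^{-1}(c_0)$.*

If (V) holds, let $\mathcal F$ be the family of all faces of $Z$ containing $\hat z$. It is finite, because $\hat x_i\neq0$ for every curved block. If (V) fails, put $\mathcal F=\{Z_0\}$.

**Lemma 3.** *There is a semialgebraic set $E\subset\mathbb R^n$ of dimension less than $n$ such that, for each $c\notin E$, the set $X(c)$ is finite and there are $\delta,M>0$ with the following property.*

*If $\|c'-c\|\le\delta$ and $\xi\in X(c')$, then some $x^*\in X(c)$ satisfies $\|\xi-x^*\|\le M\|c'-c\|$. Moreover, for every $Z'\in\mathcal F$ and every $v\in\Lambda_{Z'}(x^*,c)$, there is $v'\in\Lambda_{Z'}(\xi,c')$ with $\|v'-v\|\le M\|c'-c\|$.*

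*Proof.* Put $\Psi(a)=(I-Q)P_F(a)-a$, so that $X(c')=P_F(\Psi^{-1}(c'))$. The map $\Psi$ is continuous, proper, and semialgebraic. It is $C^1$ off a closed semialgebraic set of dimension less than $n$. Include in $E$ the image of that set and the critical values of $\Psi$ on its complement.

For $c\notin E$, the map $\Psi$ is a local diffeomorphism at each point of the compact set $\Psi^{-1}(c)$. This set is therefore finite, and $P_F$ is injective on it. By properness, for $c'$ near $c$ the set $X(c')$ consists of exactly one point near each $x^*\in X(c)$, at distance at most $M\|c'-c\|$.

For each $Z'\in\mathcal F$, also include in $E$ the exceptional set of Lemma 2 for

$$G(\xi,v)=\{c':\xi\in F,\ v\in\Lambda_{Z'}(\xi,c')\}.$$

Let $v$ range over a compact subset of $\Lambda_{Z'}(x^*,c)$. For $c'$ near $c$, metric regularity and a finite covering give $(\xi',v')\in G^{-1}(c')$ within $M\|c'-c\|$ of $(x^*,v)$. By the local uniqueness just proved, $\xi'=\xi$.

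It remains to make the constants uniform over all of $\Lambda_{Z'}(x^*,c)$. Put $z^*=(x^*,x^*)$ and $q(v)=(-Qx^*-c,0)-B^Tv$. Then $v\in\Lambda_{Z'}(x^*,c)$ means $q(v)\in N_{Z'}(z^*)$.

The number $\langle q(v),z^*-\hat z\rangle$ does not depend on $v$, and each factor contributes a nonnegative term to it. So $q_i(v)$ is uniformly bounded on the curved blocks where $\hat x_i$ is interior. On every other factor, the normal cone of $Z'$ at $z^*$ is polyhedral. This is clear for $Z_0$, and it follows from Lemma 1(iii) under (V).

Fix the bounded components of $q$ at their values at $v$, and keep the polyhedral conditions on the others. This defines a polyhedron inside $\Lambda_{Z'}(x^*,c)$ that contains $v$. Its matrix is fixed and its right-hand side is uniformly bounded, so each of its minimal faces contains a point of uniformly bounded norm. The Minkowski–Weyl decomposition gives $v=v^\circ+v''$, where $v^\circ$ lies in a fixed compact subset of $\Lambda_{Z'}(x^*,c)$ and $-B^Tv''\in N_{Z'}(z^*)$.

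The last inclusion says that $\langle v'',r(z)\rangle\ge0$ on $Z'$. Adding $v''$ therefore preserves $\Lambda_{Z'}(\xi,c')$, and the compact case applied to $v^\circ$ completes the proof. □

## 3. The Alternating Direction Method

We recall the modified method of [1] and rewrite it as a variational inequality. Its parameters are

$$\gamma_1>\max\{0,\lambda_{\max}(Q)\},\qquad\gamma_2>\lambda_{\max}(A^TA),\qquad\beta_1=\chi\beta,\qquad\beta_2=\beta>0, \tag{9}$$

and $\alpha=(1/\beta_2+\gamma_1+\gamma_2/\beta_1)^{-1}$. The penalties are $1/\beta_1$ and $1/\beta_2$.

*3.1. The Iteration.* Choose $x^0\in K$, $y^0\in\Omega$, $\lambda^0\in\mathbb R^m$, and $\mu^0\in\mathbb R^n$. For $k=0,1,\dots$, perform three steps.

*Step 1.* Project onto the cones:

$$x^{k+1}=P_K\Big[x^k-\alpha\Big(Qx^k-A^T\lambda^k-\mu^k+\frac{A^T(Ax^k-b)}{\beta_1}+\frac{x^k-y^k}{\beta_2}\Big)\Big].$$

*Step 2.* Project onto the box:

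$$y^{k+1}=P_\Omega\big[x^{k+1}-\beta_2(c+\mu^k)\big].$$

*Step 3.* Update the multipliers:

$$\lambda^{k+1}=\lambda^k-\frac{Ax^{k+1}-b}{\beta_1},\qquad\mu^{k+1}=\mu^k-\frac{x^{k+1}-y^{k+1}}{\beta_2}.$$

The method uses the original data. The corrections $\bar b$ and $\bar s$ appear only in the analysis.

*3.2. The Variational Inequality Form.* From now on $c\notin E$, $X^*=X(c)$, and $\beta\le1$. Constants $M$ may depend on the data, $\chi$, $\gamma_1$, and $\gamma_2$, but not on $\beta$ or the starting point. "Small $\beta$" refers to a threshold with the same dependence. The index from which a statement holds "for large $k$" may depend on everything.

Put

$$D=\operatorname{diag}(\beta_1I_m,\beta_2I_n),\qquad H=I+\beta(\gamma_1I-Q)+\chi^{-1}(\gamma_2I-A^TA),\qquad\omega=D^{-1}(\bar b-b,\bar s).$$

By (4), $\langle\omega,r(z)\rangle\ge0$ on $Z$. For feasible problems, $\omega=0$. Writing $\Delta a^k=a^k-a^{k-1}$, define

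$$\begin{aligned}
&z^k=(x^k,y^k+\bar s),&&r^k=r(z^k),&&s^k=x^k-y^k-\bar s,\\
&\tilde x^k=x^k-H^{-1}s^k,&&e^k=\beta^{-1}H\Delta\tilde x^k,&&\nu^k=-\nabla f(x^k)-e^k,\\
&p^k=-(\lambda^k,\mu^k+c),&&v^k=p^k-k\omega,&&V_k=\beta^{-1}\|\Delta\tilde x^k\|_H^2+\|r^k\|_{D^{-1}}^2.
\end{aligned} \tag{10}$$

For $k\ge1$, Steps 1–3 give

$$A^T\lambda^k+\mu^k-Qx^k-e^k\in N_K(x^k),\qquad -c-\mu^k\in N_\Omega(y^k).$$

Equivalently, $q^k:=(\nu^k,0)-B^Tp^k$ belongs to $N_Z(z^k)$, that is,

$$\langle\nu^k,x-x^k\rangle\le\langle p^k,r(z)-r^k\rangle\qquad(z=(x,y)\in Z). \tag{11}$$

Step 3 and (11) at $z=(\xi,\xi)$ yield

$$\Delta v^k=D^{-1}r^k,\qquad\langle v^k,r^k\rangle\le\langle\nu^k,x^k-\xi\rangle\quad(\xi\in F). \tag{12}$$

We also use the quantities

$$\phi_k=-\langle p^k,r^k\rangle,\qquad\Gamma_k=\langle q^k,z^k-\hat z\rangle=\langle\nu^k,x^k-\hat x\rangle+\phi_k\ge0. \tag{13}$$

Finally, $\|H\|\le M$ and $H\succeq(1+\kappa_0)I$ for some $\kappa_0>0$ independent of $\beta$. Put $\kappa=\frac12(1-(1+\kappa_0)^{-1/2})$. For all $a$ and $r=(r_1,s)$, the Cauchy–Schwarz inequality gives

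$$\frac{\|a\|_H^2}{2\beta}+\frac{\langle a,s\rangle}{\beta}+\frac12\|r\|^2_{D^{-1}}\ \ge\ \kappa\Big(\frac{\|a\|_H^2}{\beta}+\|r\|^2_{D^{-1}}\Big). \tag{14}$$

## 4. The Convergence Result

The multipliers may diverge, so we first bound the residuals and the products $\phi_k$ without bounding the multipliers. We then derive a descent inequality. Under (V), we show that every limit of shifted copies of the sequence is a run of the method on a face of $Z$, with multipliers bounded backward in time. The descent inequality forces such a run to be constant.

**Lemma 4.** *Let $v^{k_0},\dots,v^{k_1}$ lie in a $d$-dimensional inner product space. Let $\phi_{k_0},\dots,\phi_{k_1}$ be real numbers, and let $\varepsilon>0$. If*

$$\langle v^k-v^j,\Delta v^k\rangle\le\phi_j-\phi_k+\varepsilon\qquad(k_0\le j<k\le k_1),$$

*then $\phi_{k_1}\le\phi_{k_0}+2(d+1)\varepsilon$.*

*Proof.* Suppose not. For $i=0,\dots,d+1$, let $t_i<k_1$ be the last index at which $\phi_{t_i}\le\phi_{k_0}+2i\varepsilon$. Take $i<j$ and put $a=\frac12(v^{t_i}+v^{t_j})$. For $t_j<k\le k_1$,

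$$\tfrac12\|v^k-a\|^2-\tfrac12\|v^{k-1}-a\|^2\le\langle v^k-a,\Delta v^k\rangle<(i+j+1-2j)\varepsilon\le0.$$

Hence $\|v^{k_1}-a\|<\|v^{t_j}-a\|$, which means

$$\langle v^{t_i}-v^{k_1},v^{t_j}-v^{k_1}\rangle<0.$$

We obtain $d+2$ vectors with pairwise negative inner products, which is impossible in dimension $d$. □

**Lemma 5.** *For small $\beta$, we have $\|v^k\|=O(\sqrt k)$ and, for large $k$,*

$$V_k\le M,\qquad\|r^k\|\le M\sqrt\beta\le1,\qquad|\phi_k|+\|\nu^k\|+\|P_{\mathcal R}v^k\|\le M/\sqrt\beta. \tag{15}$$

*Proof.* Put $U_k=V_k+2\langle\omega,r^k\rangle\ge V_k$.

*Growth of $U_k$.* For $k\ge2$, adding (11) at two successive iterates gives $\langle\Delta\nu^k,\Delta x^k\rangle\ge\langle\Delta p^k,\Delta r^k\rangle$. Since $\Delta x^k=\Delta\tilde x^k+H^{-1}\Delta s^k$, this implies

$$\beta^{-1}\langle H\Delta^2\tilde x^k,\Delta\tilde x^k\rangle+\beta^{-1}\langle\Delta^2\tilde x^k,\Delta s^k\rangle+\langle D^{-1}r^k+\omega,\Delta r^k\rangle\le\|Q\|\,\|\Delta x^k\|^2.$$

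The left side equals $\frac12\Delta U_k$ plus the left side of (14) evaluated at $(\Delta^2\tilde x^k,\Delta r^k)$. Also $\|\Delta x^k\|^2\le2\beta U_k+2\|\Delta r^k\|^2$. For small $\beta$ the terms in $\Delta r^k$ are absorbed, and

$$\Delta U_k+2\kappa\beta^{-1}\|\Delta^2\tilde x^k\|^2\le4\|Q\|\beta U_k. \tag{16}$$

*Sums of $U_k$.* Since $\langle q^{k-1},\Delta z^k\rangle\le0$,

$$\Delta\Gamma_k\le\langle\Delta q^k,z^k-\hat z\rangle=\langle\Delta\nu^k,x^k-\hat x\rangle-\|r^k\|_{D^{-1}}^2-\langle\omega,r^k\rangle.$$

Moreover, $\beta^{-1}\|\Delta\tilde x^k\|_H^2=\Delta\langle e^k,\tilde x^k\rangle-\langle\Delta e^k,\tilde x^{k-1}\rangle$. Therefore

$$\tfrac12U_k\le\Delta\big(\langle e^k,\tilde x^k\rangle-\Gamma_k\big)+\langle\Delta\nu^k,x^k-\hat x\rangle-\langle\Delta e^k,\tilde x^{k-1}\rangle. \tag{17}$$

*A bound on $\phi$.* Let $J=\lceil1/\beta\rceil$, $k_0\ge1$, and $k\ge k_0+J$. Put

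$$\bar U=\max\{1,U_{k_0},\dots,U_k\},\qquad Y=1+\sqrt{\beta\bar U}.$$

Since $\Omega$ is bounded, for $k_0\le j\le k$ we have

$$\|x^j\|+\|\tilde x^j\|\le MY,\qquad\|e^j\|+\|\nu^j\|\le M\sqrt{\bar U/\beta}.$$

For $k_0\le j<i\le k$, the inequality $\langle\omega,r^i\rangle\ge0$ and (11) give

$$\langle v^i-v^j,D\Delta v^i\rangle\le\langle p^i-p^j,r^i\rangle\le\phi_j-\phi_i-\langle\nu^j,x^i-x^j\rangle.$$

Lemma 4, applied in the inner product defined by $D$, yields

$$\phi_j\le\phi_{k_0}+MY\sqrt{\bar U/\beta}\qquad(k_0\le j\le k). \tag{18}$$

*Closing the estimate.* The following sums run over $k-J<j\le k$. By (16), $\sum\|\Delta^2\tilde x^j\|^2\le M\beta\bar U$. The Cauchy–Schwarz inequality then gives

$$\sum\big(\|\Delta e^j\|+\|\Delta\nu^j\|\big)\le M\sqrt{\bar U}/\beta.$$

Sum (17), and use (13) and (18). With $\phi^+=\max\{\phi,0\}$, we get

$$\sum U_j\le2\phi_{k_0}^++MY\sqrt{\bar U}/\beta.$$

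By (16), $U_k\le MU_j$ for each $j$ in this range. Hence, for small $\beta$,

$$U_k\le M\big(\beta\phi_{k_0}^++\sqrt{\bar U}+\sqrt\beta\,\bar U\big)\le M(1+\beta\phi_{k_0}^+)+\tfrac12\bar U. \tag{19}$$

Taking $k_0=1$ shows that $U_k$ is bounded. Next,

$$\|v^k\|_D^2\le\|v^{k-1}\|_D^2+2\langle v^k,r^k\rangle\le\|v^{k-1}\|_D^2-2\phi_k. \tag{20}$$

So there are arbitrarily large $k_0$ with $\phi_{k_0}\le1$. Using these in (19) gives $\limsup U_k\le M$. The bounds on $V_k$, $r^k$, and $\nu^k$ follow. The bound on $|\phi_k|$ follows from (18) and (13), and then (20) gives $\|v^k\|=O(\sqrt k)$.

Finally, Lemma 1(i) gives $P_{\mathcal R}\omega=0$. Together with (11), it also gives $\|P_{\mathcal R}p^k\|\le M/\sqrt\beta$. □

Put $L=\|Q\|+2$ and define the envelope

$$\psi(a)=\min_{\xi\in F}\Big\{f(\xi)+\frac L2\|a-\xi\|_H^2\Big\}. \tag{21}$$

The minimizer is unique. Denote it by $\xi^k$ when $a=\tilde x^k$, and put

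$$g^k=\tilde x^k-\xi^k,\qquad c^k=c-LHg^k.$$

Then $\xi^k\in X(c^k)$. Whenever $\|r^k\|\le1$, we have

$$\operatorname{dist}(\tilde x^k,X^*)\le M\|g^k\|. \tag{22}$$

Indeed, Lemma 3 gives this when $\|c^k-c\|\le\delta$, and boundedness gives it otherwise.

For a reference vector $\hat v$, set

$$\Phi_k(\hat v)=\frac{\psi(\tilde x^k)}{L\beta}+\frac12\|v^k-\hat v\|_D^2.$$

This quantity is bounded below.

**Lemma 6.** *For small $\beta$ and every $\hat v$,*

$$\Delta\Phi_k(\hat v)\le-\langle Q\xi^{k-1}+c^{k-1},x^k-\xi^{k-1}\rangle-\langle\hat v,r^k\rangle-\|g^{k-1}\|^2-\frac\kappa2V_k. \tag{23}$$

*The same holds for any sequence $(z^k,v^k)$ that satisfies (12), with the other quantities computed from $z^k$ as above.*

*Proof.* Write $\xi=\xi^{k-1}$ and $g=g^{k-1}$. Using $\xi$ as a test point in $\psi(\tilde x^k)$ gives

$$\frac{\Delta\psi(\tilde x^k)}{L\beta}\le\langle e^k,x^k-\xi\rangle-\frac{\langle\Delta\tilde x^k,s^k\rangle}\beta-\frac{\|\Delta\tilde x^k\|_H^2}{2\beta}.$$

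Also,

$$\tfrac12\Delta\|v^k-\hat v\|_D^2=\langle v^k-\hat v,r^k\rangle-\tfrac12\|r^k\|^2_{D^{-1}}.$$

Add these relations and use (12) and (14):

$$\Delta\Phi_k(\hat v)\le-\langle\nabla f(x^k),x^k-\xi\rangle-\langle\hat v,r^k\rangle-\kappa V_k.$$

Now $\nabla f(x^k)=(Q\xi+c^{k-1})+Q(x^k-\xi)+LHg$, and $\|x^k-\xi-g\|^2\le M\beta V_k$. The choice of $L$ therefore gives

$$\langle Q(x^k-\xi)+LHg,\ x^k-\xi\rangle\ge\|g\|^2-M\beta V_k.$$

This proves (23) for small $\beta$. □

The next two lemmas use the vertex condition.

**Lemma 7.** *Assume (V), and let $\theta>0$. If $\beta$ is below a threshold that also depends on $\theta$, then there is $x^*\in X^*$ such that $\|\tilde x^k-x^*\|\le2\theta$ for large $k$.*

*Proof.* We may assume that distinct points of $X^*$ are more than $4\theta$ apart. For $\eta\in[0,1]$, put $F_\eta=(1-\eta)F+\eta\hat x$, and define $\psi_\eta$ by (21) with $F_\eta$ in place of $F$. Let $a^k$ be the projection of $\tilde x^k$ onto the affine hull of $F$ in the norm $\|\cdot\|_H$. Let $h^k$ be $a^k$ minus the minimizer that defines $\psi_\eta(a^k)$.

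Describe $Z$ by linear inequalities and curved cone constraints. Choose $\varepsilon\in(0,1]$ so that every constraint that is strict at $\hat z$ holds on the ball of radius $\varepsilon$ about $\hat z$. Fix a small $\eta>0$. By (15) and compactness, for small $\beta$ and large $k$,

$$\max\{\|z^k-(a^k,a^k)\|,\ \|\tilde x^k-a^k\|,\ \operatorname{dist}(a^k,F)\}\le\varepsilon\eta.$$

For $\xi\in F_\eta$, consider the point $z=z^k+(\xi-a^k,\xi-a^k)$. It lies within $\varepsilon\eta$ of $(\xi,\xi)$, so it satisfies the constraints that are strict at $\hat z$. A linear inequality that is tight at $\hat z$ is tight for all of $F$, so the translation does not affect it. By Lemma 1(iii), the translation vanishes on the remaining curved blocks.

Thus $z\in Z$ and $r(z)=r^k$. Inequality (11) gives $\langle\nu^k,\xi-a^k\rangle\le0$. Since $a^k-\xi$ is parallel to the affine hull of $F$, this reads

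$$\frac{\|a^k-\xi\|_H^2-\|a^{k-1}-\xi\|_H^2+\|\Delta a^k\|_H^2}{2\beta}\le-\langle\nabla f(x^k),a^k-\xi\rangle. \tag{24}$$

In particular,

$$\|a^k-\xi\|_H^2\le\|a^{k-1}-\xi\|_H^2+M\beta\qquad(\xi\in F_\eta). \tag{25}$$

Next take $h=h^{k-1}$ and $\xi=a^{k-1}-h$. The bounded vector $LHh-\nabla f(\xi)$ is normal to $F_\eta$ at $\xi$, and $\operatorname{dist}(a^k,F_\eta)\le M\eta$. Also $\|x^k-a^k\|\le\eta$ and $a^k-\xi=h+\Delta a^k$. So the right side of (24) is at most

$$M\eta-\langle Q(h+\Delta a^k)+LHh,\ h+\Delta a^k\rangle\le M\eta-\|h\|^2+M\|\Delta a^k\|^2.$$

For small $\beta$ we obtain, with a constant $M_1$ independent of $\eta$,

$$\psi_\eta(a^k)-\psi_\eta(a^{k-1})\le L\beta\big(M_1\eta-\|h^{k-1}\|^2\big). \tag{26}$$

Call an index $k$ *critical* if $\|h^k\|^2\le2M_1\eta$. By (26), there are infinitely many critical indices. The value and the minimizer of $\psi_\eta(a)$ are continuous in $(a,H,\eta)$. At $\eta=0$, the minimizer equals $a$ exactly when $a\in X^*$. Compactness therefore gives two facts, uniformly in $\beta$, as $\eta\to0$.

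* At a critical index, $a^k=x^*+o(1)$ and $\psi_\eta(a^k)=f(x^*)+o(1)$ for some $x^*\in X^*$.
* If $a^k$ stays a fixed distance from $X^*$, then $\|h^k\|$ is bounded away from zero.

Let $k<k'$ be large consecutive critical indices, with associated points $x^*$ and $x^{**}$. Put $\xi=(1-\eta)x^*+\eta\hat x$. If $\|a^j-\xi\|_H\le\theta$ for all $k\le j\le k'$, then $x^{**}=x^*$.

Otherwise, (25) shows that at least $\theta^2/(M\beta)$ indices $j\in(k,k')$ satisfy $\theta/2\le\|a^j-\xi\|_H\le\theta$. At these indices the second fact applies. Summing (26) gives

$$f(x^{**})\le f(x^*)-\varepsilon_\theta+o(1),$$

where $\varepsilon_\theta>0$ is independent of $\eta$ and $\beta$. For $\eta$ small enough, $f(x^{**})<f(x^*)$.

Since $X^*$ is finite, the second case occurs only finitely often. This proves the lemma. □

**Lemma 8.** *Assume (V), and let $\beta$ be small. Every sequence $k_j\to\infty$ has a subsequence along which $z^{k_j+t}\to z_\infty^t$ for all $t\in\mathbb Z$. Moreover, there are a face $Z'\in\mathcal F$ containing all $z_\infty^t$ and vectors $v_\infty^t$ such that*

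$$\Delta v^t_\infty=D^{-1}r_\infty^t,\qquad\langle\nu_\infty^t,x-x_\infty^t\rangle\le\langle v_\infty^t,r(z)-r_\infty^t\rangle\quad(z\in Z'), \tag{27}$$

*and $\sup_{t\le0}\|v_\infty^t\|<\infty$. Here $r_\infty^t$ and $\nu_\infty^t$ are the limits of $r^{k_j+t}$ and $\nu^{k_j+t}$.*

*Proof.* By Lemma 5, the sequences $z^k$, $\nu^k$, $\phi_k$, $\Gamma_k$, and $\Delta q^k$ are bounded. Each factor $i$ contributes a nonnegative term $\langle q_i^k,z_i^k-\hat z_i\rangle$ to $\Gamma_k$, so these terms are bounded too.

Pass to a subsequence along which all these quantities converge at every shift $t$. Arrange also that, for each factor, $q_i^{k_j}$ either converges or tends to infinity with a limiting direction. Call the factor *stiff* in the second case. Since $\Delta q^k$ is bounded, the alternative and the direction are the same at every shift.

*The face.* Consider a stiff factor. Divide its contribution to $\Gamma_{k_j+t}$ by $\|q_i^{k_j+t}\|$ and pass to the limit. This shows that the face exposed by the limiting direction contains $\hat z_i$, as well as every $z_{\infty,i}^t$.

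For an interval, this face is an endpoint, and $z_i^{k_j+t}$ equals that endpoint for large $j$. For a curved cone, Lemma 1(iii) shows that the face is the ray through $\hat x_i\ne0$. Define $Z'$ by replacing each stiff factor with this face. Then $Z'\in\mathcal F$.

*The multipliers.* For a stiff curved block and $z\in Z'$, write $x_i=\tau_i(z)\hat x_i$. By (8) and (15), $\tau_i(z_\infty^t)>0$ for small $\beta$. Put

$$\zeta_i^t=-\lim_j\langle q_i^{k_j+t},\hat x_i\rangle,$$

which is the limit of the contribution of this block to $\Gamma_{k_j+t}$.

For any $t,t'$, the inner product $\langle q_i^{k_j+t}-q_i^{k_j+t'},x_i^{k_j+t}\rangle$ is nonnegative, and the difference in it is bounded. Hence $\tau_i(z_\infty^t)(\zeta_i^{t'}-\zeta_i^t)\ge0$. By symmetry, $\zeta_i^t=\zeta_i$ does not depend on $t$.

For $z\in Z'$, consider the identity

$$\langle\nu^k,x-x^k\rangle-\langle p^k,r(z)\rangle-\phi_k=\langle q^k,z-z^k\rangle. \tag{28}$$

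Along $k=k_j+t$, the right side converges to $\ell_t(z)-\sum_i\zeta_i\tau_i(z)$, where the sum runs over the stiff curved blocks. The function $\ell_t$ collects the factors that are not stiff. It is nonpositive on $Z'$ and vanishes at $z_\infty^t$.

It follows that the projection of $p^{k_j}$ onto the span of $r(Z')$ converges to some $p^\circ$. Define

$$p_\infty^t=p^\circ+\lim_j(p^{k_j+t}-p^{k_j})-\sum_i\zeta_iw_i.$$

Then $\Delta p_\infty^t=D^{-1}r_\infty^t+\omega$. By (8), the limit of (28) is

$$\langle\nu_\infty^t,x-x_\infty^t\rangle-\langle p_\infty^t,r(z)\rangle-\lim_j\phi_{k_j+t}+\sum_i\zeta_i=\ell_t(z). \tag{29}$$

Subtracting the case $z=z_\infty^t$ gives the inequality in (27) with $p_\infty^t$ in place of $v_\infty^t$. Equation (29) also gives

$$\inf_{t\in\mathbb Z}\langle p_\infty^t,r(z)\rangle>-\infty\qquad(z\in Z'). \tag{30}$$

*The backward bound.* Let $z^\circ\in Z'$ be a cluster point of the averages $T^{-1}\sum_{-T<t\le0}z_\infty^t$. Along the corresponding values of $T$, we have $p_\infty^{-T}/T\to-\omega-D^{-1}r(z^\circ)$. So (30) yields

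$$\langle\omega+D^{-1}r(z^\circ),r(z)\rangle\le0\qquad(z\in Z').$$

Recall that $\langle\omega,r(z)\rangle\ge0$. Taking $z=z^\circ$ gives $r(z^\circ)=0$, and hence $\langle\omega,r(z)\rangle=0$ on $Z'$. Thus $v_\infty^t=p_\infty^t-t\omega$ satisfies both (27) and (30).

Suppose that $\|v_\infty^t\|\to\infty$ and $v_\infty^t/\|v_\infty^t\|\to d$ along some sequence $t\to-\infty$. By (30), $\langle d,r(z)\rangle\ge0$ on $Z'$. Consequently

$$\langle d,D(v_\infty^0-v_\infty^t)\rangle=\sum_{t<i\le0}\langle d,r_\infty^i\rangle\ge0.$$

Dividing by $\|v_\infty^t\|$ and passing to the limit gives $\|d\|_D^2\le0$, a contradiction. □

We can now state and prove the main result.

**Theorem 9.** *Let $Q$ be symmetric, let the constraints of (1) be arbitrary, and fix $\chi>0$. Let $E$ be the set of Lemma 3, which has Lebesgue measure zero, and let $\sigma>0$ be the exponent of Lemma 1.*

*For every $c\notin E$ and all $\gamma_1,\gamma_2$ as in (9), there is $\bar\beta>0$ such that the following statements hold for every $\beta\in(0,\bar\beta]$ and every starting point.*

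(a) *The set $X^*$ is finite, and*

$$\frac1T\sum_{k=1}^T\Big(\operatorname{dist}(x^k,X^*)^2+\|x^k-y^k-\bar s\|^2\Big)=O(T^{-\sigma}).$$

(b) *If (V) holds, then $x^k\to x^*$ and $y^k\to x^*-\bar s$ for some $x^*\in X^*$.*

(c) *Suppose that (V) holds and (1) is feasible. If $x^*$ has Lagrange multipliers, then $(x^k,y^k,\lambda^k,\mu^k)$ converges to a KKT point. Otherwise $\|(\lambda^k,\mu^k)\|\to\infty$.*

*Proof.* (a) Finiteness is part of Lemma 3. Multipliers on $Z_0$ can be changed by any element of $\mathcal R^\perp$. The subspace $D^{-1}\mathcal R$ is a complement of $\mathcal R^\perp$ and does not depend on $\beta$. So for each $x^*\in X^*$ we can fix $v(x^*)\in\Lambda_{Z_0}(x^*,c)$, independent of $\beta$, with $Dv(x^*)\in\mathcal R$.

Let $\hat v^k$ be the vector attached to a point of $X^*$ nearest to $\tilde x^k$. For large $k$ we claim that

$$\operatorname{dist}\big(\hat v^k,\Lambda_{Z_0}(\xi^k,c^k)\big)\le M\|g^k\|,\qquad\|\Delta\hat v^k\|\le M\big(\|g^{k-1}\|^2+\beta V_k\big). \tag{31}$$

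The first bound follows from Lemma 3 when $\|g^k\|$ is below a fixed constant, and from Lemma 1(i) otherwise. For the second, (22) shows that $\Delta\hat v^k=0$ when $\|g^{k-1}\|^2+\beta V_k$ is below a fixed constant. Otherwise it suffices that $\hat v^k$ is bounded.

For $v'\in\Lambda_{Z_0}(\xi^{k-1},c^{k-1})$, testing (6) at $P_{Z_0}(z^k)$ gives

$$-\langle Q\xi^{k-1}+c^{k-1},x^k-\xi^{k-1}\rangle\le\langle v',r^k\rangle+M(1+\|v'\|)\operatorname{dist}(z^k,Z_0). \tag{32}$$

Combine (23), (31), and (32), and use $\|r^k\|^2\le M\beta V_k$. For small $\beta$,

$$\Delta\Phi_k(0)\le\langle\hat v^{k-1},r^k\rangle+M\operatorname{dist}(z^k,Z_0)-\tfrac12\|g^{k-1}\|^2-\tfrac\kappa4V_k. \tag{33}$$

Since $r^k=D\Delta v^k$,

$$\langle\hat v^{k-1},r^k\rangle=\Delta\langle D\hat v^k,v^k\rangle-\langle D\Delta\hat v^k,v^k\rangle.$$

Only $P_{\mathcal R}v^k$ enters the right side. By (15), $\langle D\hat v^k,v^k\rangle$ is bounded. By (15) and (31), the last term is at most $M\sqrt\beta\,(\|g^{k-1}\|^2+\beta V_k)$ in absolute value, so it is absorbed in (33) for small $\beta$. Summing gives

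$$\sum_{k=1}^T\big(\|g^{k-1}\|^2+V_k\big)\le O(1)+M\sum_{k=1}^T\operatorname{dist}(z^k,Z_0).$$

By Lemma 5, $\sum_{k=1}^Tr^k=D(v^T-v^0)=O(\sqrt T)$. After discarding finitely many terms, (7) shows that the last sum is $O(T^{1-\sigma})$. Now (22) proves (a).

(b) Choose $\theta$ small, independently of $\beta$, and let $x^*$ be given by Lemma 7. Whenever $\|\tilde x^{k-1}-x^*\|\le2\theta$, continuity of the minimizer in (21) shows that $\xi^{k-1}$ is near $x^*$ and $c^{k-1}$ is near $c$. So Lemma 3 applies with this $x^*$.

Let $Z'\in\mathcal F$ and $\hat v\in\Lambda_{Z'}(x^*,c)$. Lemma 3 provides $v'\in\Lambda_{Z'}(\xi^{k-1},c^{k-1})$ with $\|v'-\hat v\|\le M\|g^{k-1}\|$. Use (23), and (32) with $Z'$ in place of $Z_0$, to obtain

$$\Delta\Phi_k(\hat v)\le M(1+\|\hat v\|)\operatorname{dist}(z^k,Z')-\tfrac12\|g^{k-1}\|^2-\tfrac\kappa4V_k. \tag{34}$$

The threshold on $\beta$ does not depend on $\hat v$, because the constants of Lemma 3 are uniform.

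Take any limit sequence from Lemma 8, with its face $Z'$, and drop the subscript $\infty$. It satisfies (12), and $\|\tilde x^t-x^*\|\le2\theta$ for all $t\in\mathbb Z$. Hence (22) and (34) hold along it.

First apply (34) with the face $Z_0$ and $\hat v=v(x^*)$. Since $v^t$ is bounded for $t\le0$, so are $\Phi_t(\hat v)$ and the sums $\sum_{-T<t\le0}r^t$. Summing (34) and using (7) gives

$$\frac1T\sum_{-T<t\le0}\big(\|g^{t-1}\|^2+V_t\big)\longrightarrow0.$$

We can therefore choose $t_j\to-\infty$ with $g^{t_j-1}\to0$, $V_{t_j}\to0$, and $v^{t_j}\to v^-$ for some $v^-$. By (22), $z^{t_j}\to(x^*,x^*)$ and $\nu^{t_j}\to-\nabla f(x^*)$. Passing to the limit in (27) gives $v^-\in\Lambda_{Z'}(x^*,c)$.

Now apply (34) with the face $Z'$ and $\hat v=v^-$. The distance term vanishes, so

$$\Delta\Phi_t(v^-)\le-\tfrac12\|g^{t-1}\|^2-\tfrac\kappa4V_t\qquad(t\in\mathbb Z). \tag{35}$$

Along $t_j\to-\infty$, we have $\Phi_{t_j}(v^-)\to f(x^*)/(L\beta)$. As $t\to+\infty$, (35) gives $g^t\to0$. Hence $\tilde x^t\to x^*$, and

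$$\lim_{t\to+\infty}\Phi_t(v^-)\ge f(x^*)/(L\beta).$$

The nonincreasing sequence $\Phi_t(v^-)$ is therefore constant. By (35) and (22), $z^t=(x^*,x^*)$ for all $t$.

Thus every cluster point of the original bounded sequence $z^k$ equals $(x^*,x^*)$. This proves (b).

(c) Here $\omega=0$ and $Z\in\mathcal F$. By (b) and (11), every cluster point of $v^k=-(\lambda^k,\mu^k+c)$ belongs to $\Lambda_Z(x^*,c)$. If this set is empty, then $\|v^k\|\to\infty$.

Otherwise, (34) with $Z'=Z$ shows that $\Phi_k(\hat v)$ converges for each $\hat v\in\Lambda_Z(x^*,c)$. So does $\|v^k-\hat v\|_D$, by (b). Hence $v^k$ is bounded, and choosing a cluster point as $\hat v$ proves convergence. □

## 5. Two Examples

The first example shows that Theorem 9 reaches problems with no KKT point. The second shows that some bound on $\beta$ is necessary.

**Example 10.** Take $\Omega=[-2,2]^n$, and let the first block be $(a,t,h)\in K^3$, subject to $t=h=1$. Let the remaining blocks be subject to any separate strictly feasible system. Then (V) holds, and $a=0$ on $F$.

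The stationary set does not depend on the cost coefficient $c_1$ of $a$. On the other hand, a multiplier at $x^*$ requires $(Qx^*)_1+c_1=0$. When the stationary set is finite, this holds for only finitely many $c_1$. By Lemma 3 and Fubini's theorem, for every symmetric $Q$ and almost every $c$ the problem has no KKT point.

Nevertheless, for almost every $c$ and all small $\beta$, the sequence $x^k$ converges to a stationary point, while the multipliers tend to infinity.

**Example 11.** Let $K=[0,\infty)$, $\Omega=[0,2]$, $A=b=1$, $Q=-1$, and $\beta_1=1$. The cost $c$ is arbitrary. Start with $y^0=x^0$ and $\mu^0=-c$. While both projections are inactive, we have $y^k=x^k$ and $\mu^k=-c$. Each iteration then multiplies the vector $(x^k-1,\ c-1-\lambda^k)^T$ by

$$\begin{pmatrix}1&-\alpha\\1&1-\alpha\end{pmatrix}.$$

Since $0<\alpha<1$, the eigenvalues are nonreal and have modulus one. A small nonzero initial vector therefore keeps both projections inactive forever, and $x^k$ oscillates without converging.

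## 6. Conclusion

For almost every cost and sufficiently large fixed penalties, the modified alternating direction method needs neither convexity nor a KKT point. Its iterates approach the stationary set in the mean for arbitrary constraints. Under the vertex condition (V), the whole primal sequence converges, even if the multipliers diverge or the constraints are inconsistent.

The threshold $\bar\beta$ is not explicit, and for indefinite $Q$ the limit need not be a minimizer. Nothing is claimed for costs in the exceptional set $E$. Whether the whole sequence converges without (V) is left open.
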